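# Reservation of judgment on beliefs and tastes: a polarity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies preference aggregation under uncertainty when beliefs and tastes may both be imprecise. States and outcomes are finite, and all agents agree on one pair of outcomes. The planner has an expected multi-utility preference over acts, and her betting judgments do not depend on the stakes. We determine exactly which social beliefs and tastes are compatible with the Pareto⋆ principle of Kurata and Nakamura. For each combination of individual priors and utilities, the planner's set of weights on tastes must contain a polar of her set of weights on beliefs. For Bayesian individuals with linearly independent priors and linearly independent utilities, we classify all maximally decisive social beliefs and tastes. Dictatorship is the zero-dimensional case. Under the same independence, we bound the product of the volumes of the two social sets from below, and show that the best constant is that of Mahler's volume-product problem.

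## I. Introduction

This paper considers a planner who must aggregate individuals who disagree about both probabilities and values. With common probabilities, the Pareto principle leads to utilitarianism (Harsanyi, 1955). With sufficiently diverse probabilities and values, a Bayesian planner who obeys it must follow a dictator (Mongin, 1995).

Kurata and Nakamura (2025, 2026) proposed a dual principle for agents who may reserve judgment. **Pareto⋆** forbids society to rank one act weakly above another when no individual does. Under risk, they showed that it requires a utilitarian aggregate of every combination of individual utilities. Under ambiguity, with a single social utility function, they again obtained an impossibility. We ask what the principle permits when the planner may be undecided about both beliefs and tastes.

Suppose that Ann and Bob are Bayesians with different priors and different utilities. The planner can satisfy Pareto⋆ by entertaining every mixture of their priors and every mixture of their utilities. Now let her keep only the priors that give Ann a weight between 0.4 and 0.6. She can still satisfy Pareto⋆, but the weights on Ann in her utility functions must fill an interval of length at least 5. The interval from −2 to 3 suffices. Her beliefs have become five times as precise, and her tastes five times less so.

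Our main theorem gives the general rule. It holds for any number of individuals with multiple priors and multiple utilities, provided that the planner's betting judgments do not depend on the stakes. **For each combination of individual priors and utilities, the planner's set of weights on tastes must contain a polar of her set of weights on beliefs.** The condition is also sufficient, and it needs no diversity assumption.

The theorem has four consequences.

1. At every profile, Pareto⋆ allows social beliefs arbitrarily close to any weighted average of the individual belief sets, if social tastes are imprecise enough.
2. For Bayesian individuals with linearly independent priors and utilities, the most decisive social beliefs and tastes are exactly those generated by irreducible polar pairs.
3. Under the same independence, the product of the volumes of the two social sets has a lower bound. Its best constant is that of Mahler's problem in convex geometry. Given a recently announced solution of that problem, a planner who weights everyone equally can move indecision between beliefs and tastes, but cannot reduce this product below its value under the unanimity rule.
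4. For arbitrary Bayesian individuals and given weights whose average prior has full support, the least product of the two diameters is exactly four times the largest covariance between beliefs and tastes.

Section II sets out the model. Section III contains the characterization. Section IV studies the trade-off that it implies, and Section V reviews earlier work. The remaining proofs are in the Appendix.

## II. Model

Let $S$ and $Z$ be finite sets of states and outcomes. An *act* is a map $f:S\to\Delta(Z)$, viewed as a vector in $\mathbb R^{S\times Z}$. Lotteries are identified with constant acts. The individuals are $N=\{1,\dots,n\}$ with $n\ge2$, and the planner is agent $0$.

As in Kurata and Nakamura (2026), there is a no-conflict pair $z^*,z_*$ of outcomes. We assume that the planner shares it, and normalize utilities to lie in
$$V=\{u\in\mathbb R^Z: u(z^*)=1,\ u(z_*)=0\}.$$
Write $(p\otimes u)(s,z)=p(s)u(z)$.

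Each individual has a *multi-prior multi-utility* preference (Galaabaatar and Karni, 2013). That is, there are nonempty compact convex sets $\mathcal P_i\subseteq\Delta(S)$ and $\mathcal U_i\subseteq V$ such that
$$f\succsim_i g\iff (p\otimes u)\cdot f\ge(p\otimes u)\cdot g\quad\text{for all }(p,u)\in\mathcal P_i\times\mathcal U_i .$$
She is *Bayesian* if both sets are singletons. A *combination* $(\mathbf p,\mathbf u)$ selects $p_i\in\mathcal P_i$ and $u_i\in\mathcal U_i$ for each $i\in N$. The profile is *diverse* if the linear spans of $\mathcal P_1,\dots,\mathcal P_n$ form a direct sum, and so do those of $\mathcal U_1,\dots,\mathcal U_n$. We assume diversity only where we say so.

The planner belongs to a wider class (cf. Nau, 2006). She has a nonempty compact convex set $\mathcal W_0\subseteq\mathbb R^{S\times Z}$ of state-dependent utilities, each with $w(\cdot,z^*)\in\Delta(S)$ and $w(\cdot,z_*)=0$, and
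$$f\succsim_0 g\iff w\cdot f\ge w\cdot g\quad\text{for all }w\in\mathcal W_0 .$$
Her *beliefs* and *tastes* are
$$\mathcal P_0=\{w(\cdot,z^*):w\in\mathcal W_0\},\qquad \mathcal U_0=\Big\{\sum_s w(s,\cdot):w\in\mathcal W_0\Big\}.$$

For $a\in[0,1]^S$ and lotteries $l,l'$, let $l\,a\,l'$ be the bet that yields $a(s)l+(1-a(s))l'$ in state $s$. Then $\mathcal P_0$ represents the planner's ranking of the bets $z^*a\,z_*$, and $\mathcal U_0$ represents her ranking of lotteries. The following version of Savage's P4 connects the two rankings.

**Axiom 1 (Stake Independence).** *For all $a,a'\in[0,1]^S$ and $l,l'\in\Delta(Z)$, if $z^*a\,z_*\succsim_0 z^*a'z_*$ and $l\succsim_0 l'$, then $l\,a\,l'\succsim_0 l\,a'\,l'$.*

Every preference represented by a set of probability–utility pairs satisfies it.

Let $X=\{x\in\mathbb R^Z:\sum_z x(z)=0\}$ and $e=\delta_{z^*}-\delta_{z_*}$. For a set $C$ of vectors, put $C^*=\{y: y\cdot c\ge0\text{ for all }c\in C\}$. For sets of utilities, we take $y\in X$. If $\mathcal P\subseteq\Delta(S)$ and $\mathcal U\subseteq V$ are nonempty, compact and convex, the bipolar theorem gives
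$$q\in\mathbb R_+\mathcal P\iff q\cdot b\ge0\ \ \forall b\in\mathcal P^*,\qquad v\in\mathbb R_+\mathcal U\iff v\cdot x\ge0\ \ \forall x\in\mathcal U^* \tag{1}$$
for $q\in\mathbb R^S$ and $v\in\mathbb R^Z$ with $v(z_*)=0$. Since $l\,a\,l'-l\,a'\,l'=(a-a')\otimes(l-l')$, Stake Independence is equivalent to
$$w\cdot(b\otimes x)\ge0\quad\text{for all }w\in\mathcal W_0,\ b\in\mathcal P_0^*,\ x\in\mathcal U_0^*. \tag{2}$$

## III. Main Characterization

**Axiom 2 (Pareto⋆).** *For all acts $f,g$, if $f\not\succsim_i g$ for all $i\in N$, then $f\not\succsim_0 g$.*

A planner who obeys this axiom may decline to endorse a unanimous strict preference, but she never overrules it.

From now on, a *pair* $(\mathcal P,\mathcal U)$ consists of nonempty compact convex sets $\mathcal P\subseteq\Delta(S)$ and $\mathcal U\subseteq V$. It is *sustainable* if it is the pair of beliefs and tastes of some planner who satisfies both axioms.

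Let $H=\{t\in\mathbb R^n:\sum_i t_i=1\}$. Given a pair and a combination, define
$$A(\mathbf p)=\Big\{t\in H:\sum_i t_ip_i\in\mathcal P\Big\},\qquad B(\mathbf u)=\Big\{t\in H:\sum_i t_iu_i\in\mathcal U\Big\}.$$
These are the weights, possibly negative, that the planner entertains on individual beliefs and on individual tastes.

Write $\alpha\circ y=(\alpha_iy_i)_{i\in N}$. For $A\subseteq H$ and $\alpha\in\Delta(N)$, the *$\alpha$-polar* of $A$ is
$$A^\alpha=\{\alpha\circ y: y\in A^*,\ \alpha\cdot y=1\}\subseteq H .$$
To explain the name, let $M$ be the support of $\alpha$ and let $H_M=\{t\in H:t_i=0\text{ for }i\notin M\}$. If $A\subseteq H_M$, then
$$A^\alpha=\Big\{t'\in H_M:\ \sum_{i\in M}\frac{(t_i-\alpha_i)(t'_i-\alpha_i)}{\alpha_i}\ge-1\text{ for all }t\in A\Big\}. \tag{3}$$
This is the ordinary polar of $A$ about $\alpha$ for the displayed inner product, reflected through $\alpha$. Enlarging $A$ shrinks $A^\alpha$, and the simplex $\Delta(M)$ is its own $\alpha$-polar.

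**Theorem 1.** *A pair $(\mathcal P,\mathcal U)$ is sustainable if and only if, for each combination $(\mathbf p,\mathbf u)$, there is $\alpha\in\Delta(N)$ such that*
$$\alpha\in A(\mathbf p)\quad\text{and}\quad A(\mathbf p)^\alpha\subseteq B(\mathbf u). \tag{4}$$

When (4) holds, we say that $\alpha$ *supports* the pair at the combination. The theorem of Kurata and Nakamura (2026) requires $B(\mathbf u)$ to contain one nonnegative weight vector. Under uncertainty it must contain a whole polar set, which grows as the planner's beliefs become more precise.

**Proof of Theorem 1.** For a given combination, put $T_\alpha=\sum_i\alpha_i\,p_i\otimes u_i$.

*Step 1. Pareto⋆ holds if and only if, for each combination, $T_\alpha\in\mathcal W_0$ for some $\alpha\in\Delta(N)$.* This is the argument of Kurata and Nakamura (2026), applied to acts.

If $f\not\succsim_i g$ for all $i$, some combination has $(p_i\otimes u_i)\cdot(f-g)<0$ for all $i$. Then $T_\alpha\cdot(f-g)<0$, so $T_\alpha\in\mathcal W_0$ implies $f\not\succsim_0 g$.

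Conversely, suppose that $\mathcal W_0$ is disjoint from $\operatorname{conv}\{p_i\otimes u_i:i\in N\}$. Both sets are compact and convex, so there are $D\in\mathbb R^{S\times Z}$ and $c\in\mathbb R$ with $w\cdot D>c>(p_i\otimes u_i)\cdot D$ for all $w\in\mathcal W_0$ and $i\in N$. All these functions vanish at $z_*$, so we may assume $D(s,\cdot)\in X$ for every $s$. They all take the value $1$ on $\mathbf 1\otimes e$, so we may assume $c=0$. Let $g$ be the uniform lottery and $f=g+\varepsilon D$, which is an act for small $\varepsilon>0$. Then $f\succsim_0 g$ and $f\not\succsim_i g$ for all $i$, which violates Pareto⋆.

*Step 2. The pair is sustainable if and only if, for each combination, some $\alpha\in\Delta(N)$ satisfies*
$$\sum_i\alpha_i(p_i\cdot b)(u_i\cdot x)\ge0\quad\text{for all }b\in\mathcal P^*,\ x\in\mathcal U^*. \tag{5}$$
Necessity follows from Step 1 and (2).

For sufficiency, choose such an $\alpha$ for each combination. Let $\mathcal W_0$ be the closed convex hull of the resulting $T_\alpha$ and of all $p\otimes u$ with $(p,u)\in\mathcal P\times\mathcal U$. Taking $x=e$ in (5) and using (1) gives $\sum_i\alpha_ip_i\in\mathcal P$. Taking $b=\mathbf 1$ gives $\sum_i\alpha_iu_i\in\mathcal U$. Hence this planner has beliefs $\mathcal P$ and tastes $\mathcal U$. Every generator of $\mathcal W_0$ satisfies (2), and Pareto⋆ holds by Step 1.

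*Step 3. Conditions (4) and (5) are equivalent.* Each implies $\alpha\in A(\mathbf p)$, so assume this. Define the convex cones
$$Y=\{(p_i\cdot b)_{i\in N}:b\in\mathcal P^*\},$$
$$\hat A=\Big\{t\in\mathbb R^n:\sum_it_ip_i\in\mathbb R_+\mathcal P\Big\},\qquad \hat B=\Big\{t\in\mathbb R^n:\sum_it_iu_i\in\mathbb R_+\mathcal U\Big\}.$$
By (1), $\hat A=Y^*$, so the closure of $Y$ is $\hat A^*$. Again by (1), condition (5) says that $\alpha\circ y\in\hat B$ for all $y\in Y$. As $\hat B$ is closed, we may replace $Y$ by $\hat A^*$.

Every $t\in\hat A$ has $\sum_it_i\ge0$, so $t+\varepsilon\alpha$ is a positive multiple of a point of $A(\mathbf p)$ for every $\varepsilon>0$. Therefore $\hat A^*=A(\mathbf p)^*$. Similarly, every $y\in A(\mathbf p)^*$ has $\alpha\cdot y\ge0$. It is thus the limit of the vectors $y+\varepsilon\mathbf 1\in A(\mathbf p)^*$, for which $\alpha\cdot(y+\varepsilon\mathbf 1)>0$. Hence (5) is equivalent to $A(\mathbf p)^\alpha\subseteq\hat B\cap H=B(\mathbf u)$. ∎

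For nonempty compact convex $A,B\subseteq H$, let
$$\mathcal P[A]=\operatorname{conv}\Big\{\sum_it_ip_i:t\in A,\ p_i\in\mathcal P_i\Big\},\qquad \mathcal U[B]=\operatorname{conv}\Big\{\sum_it_iu_i:t\in B,\ u_i\in\mathcal U_i\Big\}.$$
The first corollary is a possibility result within the individuals' own class of preferences.

**Corollary 1.** *At any profile, for any $\alpha\in\Delta(N)$ and $\varepsilon\in(0,1]$, Pareto⋆ is satisfied by the multi-prior multi-utility planner with beliefs and tastes*
$$\mathcal P\big[\alpha+\varepsilon(\Delta(N)-\alpha)\big]\quad\text{and}\quad\mathcal U\big[\alpha+\varepsilon^{-1}(\Delta(N)-\alpha)\big].$$

Indeed, write $\bar p=\sum_i\alpha_ip_i$ and $\bar u=\sum_i\alpha_iu_i$. Then
$$T_\alpha=\sum_i\alpha_i\,\big(\bar p+\varepsilon(p_i-\bar p)\big)\otimes\big(\bar u+\varepsilon^{-1}(u_i-\bar u)\big),$$
so Step 1 applies. Each of this planner's priors is within $\varepsilon$ of $\sum_i\alpha_i\mathcal P_i$ in total variation.

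Impossibility results of the familiar kind appear at the boundary. Recall that *Pareto* requires $f\succsim_0g$ whenever $f\succsim_ig$ for all $i$.

**Corollary 2.** *Suppose that the profile is diverse and the planner satisfies Stake Independence.*

1. *Under Pareto⋆, if $\mathcal P_0$ or $\mathcal U_0$ is a singleton, then some $i$ has $\mathcal P_i\subseteq\mathcal P_0$ and $\mathcal U_i\subseteq\mathcal U_0$.*
2. *Under Pareto⋆, if $\mathcal U_0\subseteq\operatorname{conv}\bigcup_{i\in N}\mathcal U_i$, then some $i$ has $\mathcal P_i\subseteq\mathcal P_0$.*
3. *If the individuals are Bayesian and Pareto holds, then $\succsim_0$ is the unanimity relation of some nonempty coalition.*

Part 2 identifies the price of pooling beliefs. A planner who discards some prior of every individual must entertain a utility function outside the convex hull of theirs. Part 3 shows why the dual principle matters: with diverse Bayesian individuals, Pareto itself leaves only the self-polar simplices.

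## IV. Further Results

### A. The Most Decisive Beliefs and Tastes

Smaller sets of priors and utilities rank more bets and more lotteries. A sustainable pair $(\mathcal P,\mathcal U)$ is *undominated* if no other sustainable pair $(\mathcal P',\mathcal U')$ has $\mathcal P'\subseteq\mathcal P$ and $\mathcal U'\subseteq\mathcal U$.

Let $\alpha\in\Delta(N)$ have support $M$. We call $(A,B)$ a *polar pair with center $\alpha$* if $A\subseteq H_M$ is compact and convex, $\alpha$ is interior to $A$ in $H_M$, and $B=A^\alpha$. By (3), $B$ is also compact with $\alpha$ in its interior in $H_M$.

Let $\pi_L$ set the coordinates outside $L$ to zero. The polar pair is *reducible* if $\pi_LA\subseteq\mathbb R_+A$ for some nonempty $L\subsetneq M$, and *irreducible* otherwise. For example, it is irreducible whenever all points of $A$ are strictly positive on $M$.

**Theorem 2.** *Let $(A,B)$ range over the polar pairs with $\mathcal P[A]\subseteq\Delta(S)$.*

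1. *At every profile, $(\mathcal P[A],\mathcal U[B])$ is sustainable.*
2. *At a diverse profile, it is undominated if and only if $(A,B)$ is irreducible.*
3. *At a diverse profile of Bayesian individuals, every sustainable pair contains an undominated pair of this form. In particular, there are no other undominated pairs.*

The dictatorial pairs correspond to $|M|=1$. They are a small part of the frontier. Every convex body in the interior of $\Delta(N)$, together with any of its interior points, yields a rule that is undominated at all diverse profiles. Part 3 is claimed only for Bayesian individuals, since otherwise the supporting weights may vary with the combination.

### B. A Conservation Law

Fix a combination whose priors are affinely independent and whose utilities are affinely independent. We measure the planner's indecision relative to the individuals' disagreement by
$$v(\mathcal P)=\frac{\operatorname{vol}(\mathcal P\cap\operatorname{aff}\{p_i\})}{\operatorname{vol}(\operatorname{conv}\{p_i\})},\qquad v(\mathcal U)=\frac{\operatorname{vol}(\mathcal U\cap\operatorname{aff}\{u_i\})}{\operatorname{vol}(\operatorname{conv}\{u_i\})},$$
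where the volumes are $(n-1)$-dimensional. Define
$$\mu_d=\frac{(d!)^2}{(d+1)^{d+1}}\ \inf_K\ \operatorname{vol}(K)\operatorname{vol}(K^\circ).$$
Here $K$ ranges over convex bodies in $\mathbb R^d$ with the origin in their interior, and $K^\circ=\{\zeta:\zeta\cdot k\le1\text{ for all }k\in K\}$. A simplex with centroid at the origin gives the value $1$.

**Theorem 3.** *If $\alpha$ supports $(\mathcal P,\mathcal U)$ at such a combination, then*
$$v(\mathcal P)\,v(\mathcal U)\ \ge\ \mu_{n-1}\; n^n\prod_{i\in N}\alpha_i .$$
*For every strictly positive $\alpha$ and every diverse profile of Bayesian individuals, $\mu_{n-1}$ is the best possible constant.*

The factor $n^n\prod_i\alpha_i$ measures how equally power is shared. It lies in $[0,1]$ and equals $1$ only for equal weights.

Kuperberg (2008, Corollary 1.8) proved that $\mu_d\ge(\pi/2e)^d$, where $\pi$ and $e$ are the usual constants. Mahler's conjecture states that $\mu_d=1$. It is classical for $d\le2$ (Mahler, 1939). Recent preprints give proofs for $d=3$ (Chen et al., 2026) and for all $d$ (OpenAI, 2026). None of our proofs uses these preprints. By Theorem 3, the inequality with constant $1$ is *equivalent* to Mahler's conjecture in dimension $n-1$.

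The bound can also take in the individuals' own indecision. Let $\bar{\mathcal P}=\operatorname{conv}\bigcup_{i\in N}\mathcal P_i$ and $\bar{\mathcal U}=\operatorname{conv}\bigcup_{i\in N}\mathcal U_i$. These are the beliefs and tastes of the unanimity rule.

**Corollary 3.** *Suppose that the profile is diverse and that every $\mathcal P_i$ and $\mathcal U_i$ is a simplex with $k\ge1$ vertices. If equal weights support $(\mathcal P,\mathcal U)$ at every combination, then*
$$\operatorname{vol}(\mathcal P\cap\operatorname{aff}\bar{\mathcal P})\ \operatorname{vol}(\mathcal U\cap\operatorname{aff}\bar{\mathcal U})\ \ge\ \mu_{nk-1}\operatorname{vol}(\bar{\mathcal P})\operatorname{vol}(\bar{\mathcal U}).$$

With $\mu_{nk-1}=1$, such a planner cannot improve on the unanimity rule in this product. For $k=1$, the equal-weight rules of Corollary 1 match it exactly: they multiply one volume by $\varepsilon^{n-1}$ and divide the other by the same number.

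For a standard class of planners, the constant $1$ can be proved without Mahler's conjecture.

**Proposition 1.** *Suppose that the profile is diverse and Bayesian. Let $\mathcal W_0$ be the convex hull of a compact set of products $p\otimes u$ with $p\in\Delta(S)\cap\operatorname{aff}\{p_i\}$ and $u\in\operatorname{aff}\{u_i\}$. Under Pareto⋆, some $\alpha\in\Delta(N)$ has $T_\alpha\in\mathcal W_0$, and every such $\alpha$ satisfies*
$$v(\mathcal P_0)\,v(\mathcal U_0)\ge n^n\prod_{i\in N}\alpha_i .$$
*For each strictly positive $\alpha$, some multi-prior multi-utility planner attains equality.*

### C. The Trade-off without Diversity

Linear independence fails in a large society with few states. Diameters give an exact trade-off in that case too. We use the distances
$$\|p-q\|=\max_{E\subseteq S}|p(E)-q(E)|,\qquad \|u-v\|=\max_{z,z'}|(u-v)(z)-(u-v)(z')| .$$
For a combination and weights $\alpha$, draw an individual $i$ according to $\alpha$ and set
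$$\kappa=\max_{E\subseteq S,\ z,z'\in Z}\big|\operatorname{Cov}_\alpha\big(p_i(E),\,u_i(z)-u_i(z')\big)\big| .$$

**Proposition 2.**

1. *If $\alpha$ supports $(\mathcal P,\mathcal U)$ at a combination, then $\operatorname{diam}\mathcal P\cdot\operatorname{diam}\mathcal U\ge4\kappa$.*
2. *Suppose that the individuals are Bayesian, and let $\alpha\in\Delta(N)$ satisfy $m=\min_s\bar p(s)>0$. For every $\rho>0$ with $\rho\ge\kappa/m$, the weights $\alpha$ support a pair whose beliefs lie within $\kappa/\rho$ of $\bar p$ and whose tastes lie within $\rho$ of $\bar u$. This pair attains equality in part 1.*

If $0<\kappa\le m^2$, we may take $\rho=\sqrt\kappa$. The planner is then within $\sqrt\kappa$ of the Bayesian utilitarian $(\bar p,\bar u)$ in both beliefs and tastes, and no pair supported by $\alpha$ is closer in both. For a Bayesian planner, even slight disagreement in beliefs can force dictatorship. With reservation of judgment, Harsanyi's solution survives small disagreements up to a square-root error.

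## V. Related Literature

The conflict between Bayesian aggregation and the Pareto principle goes back to Hylland and Zeckhauser (1979), Seidenfeld, Kadane and Schervish (1989), and Mongin (1995). Chambers and Hayashi (2006) sharpened it. Gilboa, Samet and Schmeidler (2004) recover the planner $(\bar p,\bar u)$, with possibly different weights on beliefs and tastes, by restricting the Pareto principle. Nascimento (2025) shows that approximate Pareto conditions give approximately utilitarian aggregation. We impose Pareto⋆ exactly and on all acts, and measure the indecision that this requires.

For incomplete preferences, Danan, Gajdos and Tallon (2015) treat imprecise tastes under risk. Danan, Gajdos, Hill and Tallon (2016) and Nakamura (2025) treat imprecise beliefs, and in their main results the planner has one utility function. Rules built from sets of weights appear in Crès, Gilboa and Vieille (2011) for priors and in Danan, Gajdos and Tallon (2013) for utilities. Theorem 2 shows how two such rules can be used together.

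The closest papers are those of Kurata and Nakamura. In our notation, their 2026 paper characterizes $B(\mathbf u)\cap\Delta(N)\ne\emptyset$ under risk. Their 2025 paper characterizes $A(\mathbf p)\cap\Delta(N)\neq\emptyset$ by a weakening of Pareto⋆, after showing that the full axiom gives a negative result with a single social utility. Theorem 1 implies both conditions and supplies the exact link between them. The axiom and the separation argument in Step 1 are theirs. Parts 1 and 3 of Corollary 2 are in the spirit of their negative result and of Seidenfeld, Kadane and Schervish (1989), under our own diversity assumption.

Several mathematical ingredients are known. Condition (2) is membership in a maximal tensor product (Namioka and Phelps, 1969), and it corresponds to Kuznetsov independence for imprecise probabilities (Cozman and de Campos, 2014). The covariance argument in Proposition 2 is that of Grüss (1935). Polarity has also been used to express quantum uncertainty (de Gosson, 2026). The volume inequalities that we cite are not ours. What is new, to our knowledge, is that a unanimity axiom forces polarity between social beliefs and tastes, together with the resulting frontier and bounds.

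## APPENDIX

### A.1 A Lemma

**Lemma 1.** *Let $\alpha$, with support $M$, support $(\mathcal P,\mathcal U)$ at a combination with affinely independent priors and affinely independent utilities. Put $A=A(\mathbf p)\cap H_M$. Then $(A,A^\alpha)$ is a polar pair with center $\alpha$, and $A^\alpha\subseteq B(\mathbf u)$.*

*Proof.* Condition (5) involves only the members of $M$. Step 3, applied to $M$, gives $\alpha\in A$ and $A^\alpha\subseteq B(\mathbf u)$. By affine independence, $A$ and $B(\mathbf u)$ are compact. Thus $A^\alpha$ is bounded, and by (3) $\alpha$ is interior to $A$ in $H_M$. ∎

At a diverse profile, there is a linear map that sends $\sum_it_ip_i$ to $t$ for every $t\in\mathbb R^n$ and every $\mathbf p$. There is another that does the same for utilities. We call these the *weight maps*. They show that, for the pair $(\mathcal P[A],\mathcal U[B])$, we have $A(\mathbf p)=A$ and $B(\mathbf u)=B$ at every combination.

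### A.2 Proof of Corollary 2

*Part 1.* Suppose that no such $i$ exists. Choose a combination with $(p_i,u_i)\notin\mathcal P_0\times\mathcal U_0$ for all $i$, and let $\alpha$ support $(\mathcal P_0,\mathcal U_0)$ there. If its support had two or more elements, Lemma 1 would imply that neither $\mathcal P_0$ nor $\mathcal U_0$ is a singleton. Hence $\alpha_i=1$ for some $i$. Then $p_i=\bar p\in\mathcal P_0$ and $u_i=\bar u\in\mathcal U_0$, a contradiction.

*Part 2.* Suppose that no such $i$ exists. Choose a combination with $p_i\notin\mathcal P_0$ for all $i$, and a supporting $\alpha$. For $b\in\mathcal P_0^*$, conditions (1) and (5) give $\sum_i\alpha_i(p_i\cdot b)u_i\in\mathbb R_+\mathcal U_0$. The weight map sends $\mathcal U_0$ into $\Delta(N)$, so $\alpha_i(p_i\cdot b)\ge0$ for all $i$. By (1), $p_i\in\mathcal P_0$ whenever $\alpha_i>0$, a contradiction.

*Part 3.* If some $w\in\mathcal W_0$ lay outside $\operatorname{conv}\{p_i\otimes u_i\}$, separation as in Step 1 would give acts that violate Pareto. Hence $\mathcal W_0=\{T_\alpha:\alpha\in A\}$ for a compact convex $A\subseteq\Delta(N)$, and $A(\mathbf p)=B(\mathbf u)=A$.

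Take $\alpha\in A$ with the largest support $M$, so that $A\subseteq\Delta(M)$. By (2) and Step 3, $A^\alpha\subseteq A$. Therefore $\Delta(M)=\Delta(M)^\alpha\subseteq A^\alpha\subseteq A$. So $A=\Delta(M)$, and $\succsim_0$ is the unanimity relation of $M$. ∎

### A.3 Proof of Theorem 2

Let $(A,B)$ have center $\alpha$ with support $M$.

*Part 1.* At every combination, $\alpha\in A\subseteq A(\mathbf p)$. Hence $A(\mathbf p)^\alpha\subseteq A^\alpha=B\subseteq B(\mathbf u)$, and Theorem 1 applies.

*Part 2.* Work in $\mathbb R^M$, with the closed cone $C=\mathbb R_+A$. Since $\alpha$ is interior to $A$, we have $\mathbb R_+B=\alpha\circ C^*$.

Suppose first that $(A,B)$ is irreducible. Let $(\mathcal P',\mathcal U')$ be a sustainable pair contained in $(\mathcal P[A],\mathcal U[B])$. Fix a combination. Let $A'\subseteq A$ and $B'\subseteq B$ be the weight sets of $(\mathcal P',\mathcal U')$ there, and let $\beta$ be a supporting vector. Then $\beta\in A'$, so $\beta$ vanishes outside $M$, and
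$$A^\beta\subseteq(A')^\beta\subseteq B'\subseteq B=A^\alpha. \tag{6}$$
Approximating $y\in C^*$ by $y+\varepsilon\mathbf 1$, we obtain $\beta\circ C^*\subseteq\alpha\circ C^*$. Thus the diagonal matrix $D=\operatorname{diag}(\beta_i/\alpha_i)_{i\in M}$ maps $C^*$ into itself. Being symmetric, it also maps $C$ into itself.

Let $\lambda$ be the largest entry of $D$, and let $L$ be the set of indices where it is attained. Then $(D/\lambda)^j\to\pi_L$ as $j\to\infty$, so $\pi_LC\subseteq C$. Irreducibility forces $L=M$, and hence $\beta=\alpha$.

All inclusions in (6) are therefore equalities. So $B'=B$, and the bipolar theorem in $H_M$ gives $A'=A$. This holds at every combination, so $\mathcal P'=\mathcal P[A]$ and $\mathcal U'=\mathcal U[B]$.

Conversely, suppose that $\pi_LC\subseteq C$ for a nonempty $L\subsetneq M$. Put
$$\sigma=\sum_{i\in L}\alpha_i,\qquad \beta=\pi_L\alpha/\sigma,\qquad A'=A\cap H_L .$$
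Then $\beta\in A'$. Let $y\in(A')^*$ satisfy $\beta\cdot y=1$. For $t\in A$ we have $\pi_Lt\in\mathbb R_+A'$, so $\pi_Ly\cdot t=y\cdot\pi_Lt\ge0$. Hence $\beta\circ y=\alpha\circ(\pi_Ly/\sigma)\in A^\alpha$, which shows that $(A')^\beta\subseteq B$.

As in part 1, $\beta$ supports $(\mathcal P[A'],\mathcal U[B])$ at every combination. Since $\alpha\in A\setminus A'$, the weight map shows that $\mathcal P[A']\subsetneq\mathcal P[A]$. So the original pair is dominated.

*Part 3.* There is only one combination. Among the vectors that support a sustainable pair $(\mathcal P,\mathcal U)$, choose $\alpha$ with support of least size. Lemma 1 gives a polar pair $(A,B)$ with $\mathcal P[A]\subseteq\mathcal P$ and $\mathcal U[B]\subseteq\mathcal U$.

If it were reducible, the construction above would give a vector $\beta$ with smaller support that supports a pair contained in $(\mathcal P,\mathcal U)$. By (5), $\beta$ would then support $(\mathcal P,\mathcal U)$, a contradiction. So $(A,B)$ is irreducible, and part 2 applies. ∎

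### A.4 Proof of Theorem 3 and Corollary 3

We may assume that $\alpha$ is strictly positive. Put $d=n-1$, and use the first $d$ coordinates on $H$. In these coordinates $\Delta(N)$ has volume $1/d!$, so
$$v(\mathcal P)=d!\operatorname{vol}A(\mathbf p),\qquad v(\mathcal U)=d!\operatorname{vol}B(\mathbf u).$$
By Lemma 1, $K=A(\mathbf p)-\alpha$ is a convex body in $\mathbb R^d$ with the origin in its interior.

Each $y\in\mathbb R^n$ with $\alpha\cdot y=1$ can be written uniquely as $y_i=1-\zeta_i+\alpha\cdot\zeta$ with $\zeta_n=0$, by taking $\zeta_i=y_n-y_i$. For $t\in H$ we have $y\cdot t=1-\zeta\cdot(t-\alpha)$. Hence $y\in A(\mathbf p)^*$ exactly when $(\zeta_1,\dots,\zeta_d)\in K^\circ$. The first $d$ coordinates of $\alpha\circ y-\alpha$ are those of $-\Sigma\zeta$, where
$$\Sigma=\big(\alpha_i\delta_{ij}-\alpha_i\alpha_j\big)_{i,j\le d},\qquad \det\Sigma=\Big(1-\sum_{i\le d}\alpha_i\Big)\prod_{i\le d}\alpha_i=\prod_{i\in N}\alpha_i. \tag{7}$$
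Thus $A(\mathbf p)^\alpha=\alpha-\Sigma K^\circ$. By (4),
$$v(\mathcal P)\,v(\mathcal U)\ \ge\ (d!)^2\Big(\prod_i\alpha_i\Big)\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ \ge\ \mu_d\,n^n\prod_i\alpha_i. \tag{8}$$

For sharpness, take any convex body $K$ with the origin in its interior. Rescaling $K$ does not change its volume product, so we may assume that $A=\alpha+K\subseteq\Delta(N)$. At a diverse Bayesian profile, $\alpha$ supports $(\mathcal P[A],\mathcal U[A^\alpha])$, and the first inequality in (8) is an equality. Taking the infimum over $K$ completes the proof of the theorem.

For Corollary 3, let $p_{ij}$ and $u_{ij}$, $j=1,\dots,k$, be the vertices of $\mathcal P_i$ and $\mathcal U_i$. Average (5) over the $k$ combinations $(p_{ij},u_{ij})_{i\in N}$. The result is (5) for a society of $nk$ Bayesian individuals $(p_{ij},u_{ij})$ with equal weights. By diversity, their priors are affinely independent, as are their utilities. Apply Theorem 3 to that society. ∎

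### A.5 Proof of Proposition 1

We use the following result (Barthe, 1998; see Lutwak, Yang and Zhang, 2007, Theorem 2, combined with John's theorem). If the ellipsoid of least volume containing a convex body $K\subseteq\mathbb R^d$ is the unit ball, then
$$\operatorname{vol}K\ge\frac{(d+1)^{(d+1)/2}}{d^{d/2}\,d!}.$$
A random vector $\xi$ in such a body satisfies $\det\operatorname{Cov}(\xi)\le(\mathbb E|\xi|^2/d)^d\le d^{-d}$. By affine invariance, every random vector in any compact convex $K\subseteq\mathbb R^d$ satisfies
$$\det\operatorname{Cov}(\xi)\le\frac{(d!\operatorname{vol}K)^2}{(d+1)^{d+1}}. \tag{9}$$
Both sides vanish if $K$ has empty interior.

Step 1 gives the existence of $\alpha$. If $T_\alpha\in\mathcal W_0$, there is a finitely supported random pair $(t,t')\in A(\mathbf p)\times B(\mathbf u)$ with
$$T_\alpha=\mathbb E\Big[\Big(\sum_it_ip_i\Big)\otimes\Big(\sum_jt'_ju_j\Big)\Big].$$
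The products $p_i\otimes u_j$ are linearly independent, so $\mathbb E[t_it'_j]=\alpha_i\delta_{ij}$. Summing over either index gives $\mathbb E t=\mathbb E t'=\alpha$.

Let $\xi$ and $\eta$ consist of the first $d=n-1$ coordinates of $t$ and $t'$. Their cross-covariance matrix is the matrix $\Sigma$ in (7). The Cauchy–Binet formula, the Cauchy–Schwarz inequality and (9) give
$$\Big(\prod_i\alpha_i\Big)^2\le\det\operatorname{Cov}(\xi)\,\det\operatorname{Cov}(\eta)\le\frac{v(\mathcal P_0)^2\,v(\mathcal U_0)^2}{n^{2n}} .$$

For equality, take a simplex $A\subseteq\Delta(N)$ with centroid $\alpha$ and linearly independent vertices $a^1,\dots,a^n$. Let $y^1,\dots,y^n$ be the dual basis. Then $y^j\in A^*$ and $\alpha\cdot y^j=1/n$, so $c^j=n\,\alpha\circ y^j\in A^\alpha$. Moreover,
$$\frac1n\sum_ja^j\otimes c^j=\operatorname{diag}(\alpha).$$
Hence $T_\alpha$ is an average of products $p\otimes u$ with $p\in\mathcal P[A]$ and $u\in\mathcal U[A^\alpha]$. The multi-prior multi-utility planner with these two sets satisfies Pareto⋆ by Step 1. The computation in (8), for a simplex with centroid at the origin, gives equality. ∎

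### A.6 Proof of Proposition 2

*Part 1.* Fix an event $E$ and $x=\delta_z-\delta_{z'}$. Put $\xi_i=p_i(E)$ and $\eta_i=u_i\cdot x$, with $\alpha$-means $\bar\xi$ and $\bar\eta$ and covariance $\gamma$. Replacing $x$ by $-x$ if necessary, assume $\gamma\ge0$.

Let $[a_-,a_+]$ be the range of $p(E)$ on $\mathcal P$, and $[c_-,c_+]$ the range of $u\cdot x$ on $\mathcal U$. These intervals contain $\bar\xi$ and $\bar\eta$, respectively. Apply (5) first to $\mathbf 1_E-a_-\mathbf 1\in\mathcal P^*$ and $c_+e-x\in\mathcal U^*$, and then to $a_+\mathbf 1-\mathbf 1_E\in\mathcal P^*$ and $x-c_-e\in\mathcal U^*$. We obtain
$$\gamma\le(\bar\xi-a_-)(c_+-\bar\eta),\qquad \gamma\le(a_+-\bar\xi)(\bar\eta-c_-).$$
Multiplying gives $\gamma^2\le(a_+-a_-)^2(c_+-c_-)^2/16$. Hence $4\gamma\le\operatorname{diam}\mathcal P\cdot\operatorname{diam}\mathcal U$.

*Part 2.* Regard $\Gamma=\sum_i\alpha_i(p_i-\bar p)\otimes(u_i-\bar u)$ as an $S\times Z$ matrix. Let $X_1=\{l-l':l,l'\in\Delta(Z)\}$. This set is symmetric and is the convex hull of the vectors $\delta_z-\delta_{z'}$. Define
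$$\mathcal P=\{\bar p+\rho^{-1}\Gamma x:x\in X_1\},\qquad \mathcal U=\{u\in V:\|u-\bar u\|\le\rho\}.$$
For $x\in X_1$, the coordinates of $\Gamma x$ sum to zero, and $|\mathbf 1_E\cdot\Gamma x|\le\kappa$ for every event $E$. Since $\kappa/\rho\le m$, the set $\mathcal P$ lies in $\Delta(S)$ and within $\kappa/\rho$ of $\bar p$.

Let $b\in\mathcal P^*$. By the definition of $\mathcal P$, we have $\|\Gamma^\top b\|\le\rho\,(\bar p\cdot b)$. Also, $\Gamma^\top b$ vanishes at $z^*$ and $z_*$. Therefore
$$\sum_i\alpha_i(p_i\cdot b)\,u_i=(\bar p\cdot b)\,\bar u+\Gamma^\top b\in\mathbb R_+\mathcal U,$$
which is (5). The product of the diameters is at most $(2\kappa/\rho)(2\rho)=4\kappa$, so equality holds by part 1. ∎

## References

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134, 335–361.

Chambers, C. P., and T. Hayashi (2006). Preference aggregation under uncertainty: Savage vs. Pareto. *Games and Economic Behavior* 54, 430–440.

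Chen, S., Y. Li, D. Xi, and Z.-F. Xu (2026). The Mahler conjecture in three dimensions. arXiv:2605.09334.

Cozman, F. G., and C. P. de Campos (2014). Kuznetsov independence for interval-valued expectations and sets of probability distributions. *International Journal of Approximate Reasoning* 55, 666–682.

Crès, H., I. Gilboa, and N. Vieille (2011). Aggregation of multiple prior opinions. *Journal of Economic Theory* 146, 2563–2582.

Danan, E., T. Gajdos, B. Hill, and J.-M. Tallon (2016). Robust social decisions. *American Economic Review* 106, 2407–2425.

Danan, E., T. Gajdos, and J.-M. Tallon (2013). Aggregating sets of von Neumann–Morgenstern utilities. *Journal of Economic Theory* 148, 663–688.

Danan, E., T. Gajdos, and J.-M. Tallon (2015). Harsanyi's aggregation theorem with incomplete preferences. *American Economic Journal: Microeconomics* 7, 61–69.

de Gosson, M. (2026). On quantum indeterminacy and the uncertainty principle. arXiv:2605.01103.

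Galaabaatar, T., and E. Karni (2013). Subjective expected utility with incomplete preferences. *Econometrica* 81, 255–284.

Gilboa, I., D. Samet, and D. Schmeidler (2004). Utilitarian aggregation of beliefs and tastes. *Journal of Political Economy* 112, 932–938.

Grüss, G. (1935). *Mathematische Zeitschrift* 39, 215–226.

Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy* 63, 309–321.

Hylland, A., and R. Zeckhauser (1979). The impossibility of Bayesian group decision making with separate aggregation of beliefs and values. *Econometrica* 47, 1321–1336.

Kuperberg, G. (2008). From the Mahler conjecture to Gauss linking integrals. *Geometric and Functional Analysis* 18, 870–892.

Kurata, L., and K. Nakamura (2025). Reservation of judgment and robust collective decisions. arXiv:2512.16240.

Kurata, L., and K. Nakamura (2026). Agreement with reservation of judgment under risk. arXiv:2601.01334.

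Lutwak, E., D. Yang, and G. Zhang (2007). Volume inequalities for isotropic measures. *American Journal of Mathematics* 129, 1711–1723.

Mahler, K. (1939). Ein Minimalproblem für konvexe Polygone. *Mathematica (Zutphen) B* 7, 118–127.

Mongin, P. (1995). Consistent Bayesian aggregation. *Journal of Economic Theory* 66, 313–351.

Nakamura, K. (2025). When is it (im)possible to respect all individuals' preferences under uncertainty? arXiv:2508.12542.

Namioka, I., and R. R. Phelps (1969). Tensor products of compact convex sets. *Pacific Journal of Mathematics* 31, 469–480.

Nascimento, L. (2025). On the stability of utilitarian aggregation. arXiv:2504.17061.

Nau, R. (2006). The shape of incomplete preferences. *Annals of Statistics* 34, 2430–2448.

OpenAI (2026). The Mahler conjecture for general convex bodies. Preprint, github.com/openai/math.

Seidenfeld, T., J. B. Kadane, and M. J. Schervish (1989). On the shared preferences of two Bayesian decision makers. *Journal of Philosophy* 86, 225–244.
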